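# Decoupling Identifies Causal Graphs and Mechanisms under Unknown Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational samples are often filtered by the variables they record. If every variable affects selection, the implied conditional independences are those of an undirected graph, and they orient no edge. We show that reweighting recovers what these independences lose. In a nonparametric model of any finite Hölder smoothness, for almost every parameter, a set of variables can be made independent by weights that never involve all of them at once if and only if no mechanism or selection rule ties the set together. The minimal such reweighting is unique and reveals the unbiased mechanisms of the set's common children. Iterating this step on one selected distribution recovers the selection sets, the CPDAG and a population interventional distribution, apart from the mechanisms that are interchangeable with selection. Neither the graph nor the selection structure needs to be known, and a sample version is strongly consistent. When selection acts on each variable separately, the entire CPDAG is identified, whatever the selection functions are.

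## 1 Introduction

Hospital records, case-control studies and volunteer cohorts contain only the units that passed some filter. Selection on a common effect makes its causes dependent, so it destroys the independences from which causal discovery learns directions. FCI stays sound under selection by leaving the affected edges unresolved (Spirtes et al., 1995; Zhang, 2008). Going further has required extra information, such as a known graph, experiments or a functional form.

Guan, Wu and Kuang (2026) proposed Decoupled Causal Discovery (DCD), which reweights the data until chosen variables are independent and then examines the dependence that remains. Without selection, DCD returns the same Completed Partially Directed Acyclic Graph (CPDAG) as conditional independence tests. This leaves open whether decoupling can identify anything that those tests cannot.

We show that it can, because selection is itself a reweighting. A dependence created by selecting on a common effect can be removed by weights that never involve the causes jointly. For almost every model, a dependence created by a causal edge cannot. We prove three results.

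- **A criterion for decoupling.** We determine which sets can be decoupled and show that the minimal decoupling is unique (Theorem 1). The required non-cancellation condition holds for almost every parameter (Theorem 2).
- **Discovery under unknown selection.** A greedy algorithm recovers the structure and mechanisms up to a choice among models that generate the same distributions (Theorem 3). Its sample version is strongly consistent (Theorem 4).
- **The whole CPDAG under separable selection.** Unknown selection acting separately on every variable costs no structural information (Corollary 1). This also holds in categorical and polynomial models (Theorem 5).

## 2 Related Work

Ancestral graphs describe the conditional independences that survive selection (Richardson and Spirtes, 2002), and Chen and Mooij (2026) give a complete identification theory for them. Selected distributions obey further constraints. Lauritzen (1999) found factorization constraints. Evans and Didelez (2015), the closest precursor of this paper, showed that a known marginal independence can generically undo selection in certain discrete models. Armen and Evans (2018) gave model reductions, computed a constraint that is neither an independence nor a factorization, and proposed structure learning from such constraints as a goal. Carey et al. (2025) characterized interventional equivalence and gave sufficient rules for observational equivalence.

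For a known graph, Bareinboim et al. (2014) showed that a conditional distribution is recoverable for all parameters exactly when the conditioning variables separate the outcome from selection. Other work uses functional models (Zhang et al., 2016) or interventions (Dai et al., 2025). We know of no earlier nonparametric result that identifies graph, selection sets and mechanisms together from one selected distribution.

Our genericity theorem plays the role that Meek (1995b) and Boeken et al. (2024) play for faithfulness. The sets tied by mechanisms are those of the characteristic imset (Studený et al., 2010). Dividing out a mechanism is the fixing operation of Richardson et al. (2023). The analysis borrows random wavelet perturbations (Fraysse and Jaffard, 2006), the idea behind paraproducts (Bony, 1981), and discrepancy against cylinder intersections (Babai et al., 1992).

## 3 Decoupling under Unknown Selection

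Section 3.1 treats one set of variables, Section 3.2 the whole graph, and Section 3.3 finite samples.

Variables are indexed by $\mathcal V=\{1,\dots,d\}$ and take values in $[0,1]$. For a directed acyclic graph (DAG) $\mathcal G$, write $\mathrm{Fa}(v)=\{v\}\cup\mathrm{Pa}(v)$.

Fix any $\alpha>0$ and put $\ell=\lceil\alpha\rceil-1$. The Hölder space $C^\alpha$, with its usual norm $\|\cdot\|_\alpha$, consists of the functions whose derivatives of order $\ell$ are $(\alpha-\ell)$-Hölder. It is closed under products, exponentials, logarithms of positive functions, and fixing or integrating coordinates. Its closed balls are compact in the uniform norm.

### 3.1 Identifiability of Mechanisms via Decoupling

**Assumption 1 (Selected Bayesian Network).** The data have density
$$
Q(x)=\frac1Z\prod_{v\in\mathcal V}p_v(x_v\mid x_{\mathrm{Pa}(v)})\prod_{H\in\mathcal H}s_H(x_H).\tag{1}
$$
Here $\mathcal G$ is a DAG, $\mathcal H$ is any family of nonempty subsets of $\mathcal V$, and $\int p_v\,dx_v=1$. All $p_v$ and $s_H$ are strictly positive and lie in $C^\alpha$.

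In words, a unit is drawn from a causally sufficient population. It is recorded if it passes one independent filter for each $H$, with pass probability proportional to $s_H$. Both $\mathcal G$ and $\mathcal H$ are unknown.

We call the $p_v$ and $s_H$ *factors*, with *scopes* $\mathrm{Fa}(v)$ and $H$. A *subproduct* is a positive constant times the product of a specified subset of the factors. Throughout, $K$ denotes a nonempty subset of $\mathcal V$.

An unrestricted weight can turn $Q$ into any positive density, so we restrict what the weight may involve.

**Definition 1 (Blind Weight).** A function $w$ is *$K$-blind* if $w=\prod_{a\in K}w_a$, where each $w_a\in C^\alpha$ is strictly positive and does not depend on $x_a$.

**Definition 2 (Decoupling).** Let $R$ be a positive function and $Y\subseteq\mathcal V\setminus K$. A $K$-blind weight $w$ *decouples $K$ through $Y$ in $R$* if
$$
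\int wR\,dx_Y\equiv1 .\tag{2}
$$
Let $D(K\mid R)$ be a smallest $Y$ for which such a weight exists, and put $D(K\mid R)=\bot$ if there is none.

Equation (2) says that $wR$ is a density under which the variables outside $Y$ are independent and uniform. For a pair, $D(\{a,b\}\mid Q)\ne\bot$ says exactly that some weight $w_a(x_{-a})w_b(x_{-b})$ makes $X_a$ and $X_b$ independent, since their marginals can be absorbed into the weight.

**Definition 3 (Tied Set).** The factor $s_H$ *ties* $K$ if $K\subseteq H$. The factor $p_v$ *ties* $K$ if $v\in K\subseteq\mathrm{Fa}(v)$. For a subproduct $R$, let
$$
\mathrm{Ch}_R(K)=\{v: p_v\text{ occurs in }R\text{ and }K\subseteq\mathrm{Pa}(v)\}.
$$

Thus a pair is tied when it is adjacent or lies in one selection set.

We next state the counterpart of faithfulness. Let $e_l(t)=\cos(\pi lt)$ for integers $l\ge1$. A *direction* of a factor $f$ is a pair $(K,\phi)$ of one of two kinds:

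- $f$ ties $K$, and $\phi=1$;
- $f=p_v$, $K\subseteq\mathrm{Pa}(v)$, and $\phi=e_l(x_v)$ for some $l$.

A *cofactor* of $f$ is a product, possibly empty, of distinct factors other than $f$ and finitely many functions $e_l(x_u)$.

**Assumption 2 (Rigidity).** For every factor $f$, direction $(K,\phi)$ and cofactor $F$ of $f$, set $Y\subseteq\mathcal V\setminus K$, and $K$-blind $W$,
$$
\int fFW\,dx_Y\ \text{is constant}\quad\Longrightarrow\quad\int\phi FW\,dx_Y\equiv0.\tag{3}
$$

*Remark 1.* The conclusion of (3) says that the identity on the left survives when $f$ is changed to $f+\rho(x_K)\phi$. So the assumption excludes identities that depend on the particular values of $f$. Unlike faithfulness, it must exclude them for an infinite-dimensional family of weights, chosen after $f$ is known.

**Theorem 1 (Decoupling Criterion).** *Under Assumptions 1 and 2, let $R$ be any subproduct.*

1. *If a factor of $R$ ties $K$, then $D(K\mid R)=\bot$.*
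2. *Otherwise, $K$ can be decoupled through $Y$ if and only if $Y\supseteq\mathrm{Ch}_R(K)$. For $Y=\mathrm{Ch}_R(K)$ the weight is unique, and*
$$
wR=\prod_{v\in \mathrm{Ch}_R(K)}p_v .
$$

The last product consists of population mechanisms, with no selection bias.

We now show that rigidity is generic. Let $\Theta$ be the affine Banach space of all tuples of $C^\alpha$ factors with $\int p_v\,dx_v=1$. The strictly positive tuples form an open subset.

A Borel set $\mathcal N\subseteq\Theta$ is *shy* if some compactly supported random perturbation $\Xi$ satisfies $\Pr(\theta+\Xi\in\mathcal N)=0$ for every $\theta\in\Theta$. *Almost every* means outside a shy set (Hunt et al., 1992). In finite dimensions this is Lebesgue almost every. In general, the complement of a shy set is dense.

**Theorem 2 (Genericity of Rigidity).** *For every $\alpha>0$, $\mathcal G$ and $\mathcal H$, almost every parameter satisfies Assumption 2.*

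For a set that lies in no selection set, the selection functions may even be adversarial.

**Corollary 1 (Arbitrary Selection Functions).** *For almost every choice of positive mechanisms on $\mathcal G$, the conclusions of Theorem 1 hold simultaneously for all $\mathcal H$, all positive $s_H\in C^\alpha$, and all $K$ contained in no member of $\mathcal H$.*

*In particular, suppose selection is separable, meaning $Q\propto\prod_vp_v\prod_vs_v(x_v)$. Then $a$ and $b$ are adjacent if and only if $D(\{a,b\}\mid Q)=\bot$. Otherwise $D(\{a,b\}\mid Q)$ is their set of common children. Hence $Q$ determines the CPDAG of $\mathcal G$.*

### 3.2 Global Graph Construction

When $\mathcal H$ is unrestricted, some mechanisms cannot be told apart from selection. For example, an isolated edge $a\to b$ generates the same densities as selection on $\{a,b\}$. The next definition collects these mechanisms.

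**Definition 4 (Core).** The set $\mathcal A$ of *absorbed* nodes is built from $\emptyset$ by repeatedly adding any $v$ whose parent set is empty, lies in some $H\in\mathcal H$, or lies in $\mathrm{Fa}(u)$ for some $u$ already added. Define:

- the *effective selection sets* $\mathcal F$, consisting of all nonempty subsets of the sets $H\in\mathcal H$ and $\mathrm{Fa}(u)$, $u\in\mathcal A$;
- the *core* $\mathcal C=\mathcal V\setminus\mathcal A$;
- the *core graph* $\mathcal G^\circ$, obtained by deleting all edges into $\mathcal A$;
- the *core density* $P^\circ=\prod_{v\in\mathcal C}p_v$.

The core density is the interventional density $p(x_{\mathcal C}\mid\mathrm{do}(x_{\mathcal A}))$ of the unselected population.

Theorem 1 exposes the mechanisms of the common children of an untied set. Dividing them out can untie further sets, so the step can be repeated.

**Algorithm 1: Peeling by Decoupling.** *Input:* the selected density $Q$.

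1. Set $R\leftarrow Q$ and $\hat{\mathcal C}\leftarrow\emptyset$.
2. While some $K$ has $D(K\mid R)\notin\{\emptyset,\bot\}$:
   - let $Y=D(K\mid R)$, and let $w$ decouple $K$ through $Y$ in $R$;
   - set $R\leftarrow1/w$ and $\hat{\mathcal C}\leftarrow\hat{\mathcal C}\cup Y$.
3. Set $\hat P\leftarrow Q/R$ and $\hat{\mathcal F}\leftarrow\{K:D(K\mid R)=\bot\}$.
4. Join $a$ and $b$ whenever $D(\{a,b\}\mid\hat P)=\bot$. For every other pair, orient $a\to c\leftarrow b$ for each $c\in D(\{a,b\}\mid\hat P)$.
5. Close the graph under the rules of Meek (1995a). Return it with $\hat{\mathcal C}$, $\hat P$ and $\hat{\mathcal F}$.

**Theorem 3 (Soundness and Completeness).**

1. *Under Assumptions 1 and 2, Algorithm 1 stops after at most $d$ rounds. Whatever choices it makes, it returns the CPDAG of $\mathcal G^\circ$, together with $\mathcal C$, $P^\circ$ and $\mathcal F$.*
2. *Two pairs $(\mathcal G,\mathcal H)$ with the same effective selection sets and the same core CPDAG generate the same densities. Moreover, $(\mathcal G,\mathcal F)$ generates $Q$ with any prescribed positive $C^\alpha$ mechanisms at the absorbed nodes.*

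Part 2 makes the output complete in the same sense as the CPDAG is complete without selection. If Markov boundaries have size at most $m$, then $O(d^23^m)$ instances of (2) suffice, each in at most $m+1$ variables (Appendix B).

### 3.3 Estimation from Samples

***Weight Class.*** Suppose a bound $B\ge|\log Z|+\sum_f\|\log f\|_\alpha$ is known, where $f$ ranges over the factors. Let $\mathcal W_B(K)$ be the set of $K$-blind $w$ with $\|\log w\|_\alpha\le B$. Let $\hat Q_n$ be the histogram of $n$ independent observations with $\lceil n^{1/(2d)}\rceil$ bins per axis.

***Joint Refitting.*** Suppose the completed rounds used $(K_1,Y_1),\dots,(K_j,Y_j)$. Call a tuple of weights $w_i\in\mathcal W_B(K_i)$ *feasible* if
$$
\Big\|\int w_iR_{i-1}\,dx_{Y_i}-1\Big\|_\infty\le\frac1{\log n}\quad(1\le i\le j),\qquad R_0=\hat Q_n,\quad R_i=1/w_i .
$$
Put $\hat P_n=\hat Q_nw_j$, or $\hat P_n=1$ if $j=0$.

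***Decoupling Test.*** Accept $(K,Y)$ for $R$ if some feasible tuple and some $w\in\mathcal W_B(K)$ satisfy $\|\int wR_j\,dx_Y-1\|_\infty\le1/\log n$. In step 4, use $\hat P_n$ in place of $R_j$. Take $D$ to be a smallest accepted $Y$, or $\bot$ if there is none. Run Algorithm 1 for at most $d$ rounds, making choices in a fixed order, and report $\hat P_n$ for any feasible tuple.

**Theorem 4 (Strong Consistency).** *Under Assumptions 1 and 2, almost surely the estimated CPDAG, core and effective selection sets are correct for all large $n$, and $\|\hat P_n-P^\circ\|_\infty\to0$.*

## 4 Examples and Finite-Dimensional Models

### 4.1 A Model with No Implied Independence

Take the edges $1\to3\leftarrow2$ and $1\to4\leftarrow3$, with selection on $\{2,3,4\}$ and $\{1,4\}$. Every variable affects selection and every pair shares a factor. The model implies no conditional independence.

The pair $\{1,2\}$ is untied, and decoupling it through $\{3\}$ yields $p_3$. Once $p_3$ is removed, $\{1,3\}$ is untied, and decoupling it through $\{4\}$ yields $p_4$. The v-structure and Meek's rules orient all four edges. So for almost every parameter, Algorithm 1 returns the full DAG, both selection sets, and $p(x_3,x_4\mid\mathrm{do}(x_1,x_2))$.

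### 4.2 Categorical and Polynomial Mechanisms

Theorem 1 can fail for categorical variables, however many states they have. Let $Q(a,b,c)$ be any positive $q\times q\times q$ table, and put $f(a,c)=\mathbf 1\{a=c\}+\eta$. For each $b$, consider the linear system
$$
\sum_cQ(a,b,c)f(a,c)g(b,c)=1\qquad(1\le a\le q).
$$
At $\eta=0$ it is diagonal with a positive solution $g(b,\cdot)$, so it has a positive solution for small $\eta>0$. Hence $a\to c\leftarrow b$ with selection on $\{a,c\}$ and $\{b,c\}$ generates every positive table.

Under separable selection, however, the CPDAG is identified in finite-dimensional models too.

**Theorem 5 (Finite-Dimensional Models).** *Suppose that either*

- *(a) every variable has $q>d$ states, or*
- *(b) the mechanisms are polynomials on the unit cube of degree less than $q$ in each variable, where $q\ge d^2$.*

*For Lebesgue almost every choice of positive mechanisms, the following holds under every positive separable selection. A set $K$ with $|K|\ge2$ is untied if and only if, for some $O\supseteq K$ and some positive weight $w=\prod_uw_u(x_u)$, the $O$-marginal of $wQ$ is $K$-blind. Hence $Q$ determines the CPDAG of $\mathcal G$.*

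## 5 Discussion

Decoupling identifies strictly more than conditional independence does. For almost every model, a mechanism outside the absorbed set can be separated from selection, even when the outcome itself drives selection. The ambiguity that remains consists of the absorbed mechanisms and ordinary Markov equivalence. These are identification and consistency results. We give no convergence rates, efficient solver or experiments, and Appendix C discusses these limits.

## A Omitted Proofs

Products and quotients of $K$-blind functions are $K$-blind. So is any factor whose scope does not contain $K$. Write $\Delta_ag=g-g|_{x_a=0}$ and $\Delta_K=\prod_{a\in K}\Delta_a$.

**Lemma A.1 (Blind Weights).** *A positive $w\in C^\alpha$ is $K$-blind if and only if $\Delta_K\log w\equiv0$. The set $\mathcal W_B(K)$ is compact in the uniform norm. Each of its members has a factorization with $\|w_a\|_\alpha\le B'$, where $B'$ depends only on $B,d,\alpha$.*

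*Proof.* The operators $\Delta_a$ commute, and $\Delta_a\log w_a=0$. This proves necessity. Conversely, expanding $\Delta_K\log w=0$ gives
$$
\log w=\sum_{\emptyset\ne A\subseteq K}(-1)^{|A|+1}(\log w)|_{x_A=0}.
$$
Assign each term to one $a\in A$ and exponentiate. This gives the factorization and the bound. Finally, the condition $\Delta_K\log w\equiv0$ defines a closed subset of a compact Hölder ball. ∎

### A.1 The Decoupling Criterion

For $U\subseteq\mathcal V$ and $\mathbf l\in\{0,1,2,\dots\}^U$, let $h_{\mathbf l}=\prod_{v\in U}h_{v,l_v}$, where $h_{v,0}=p_v$ and $h_{v,l}=e_l(x_v)$ for $l\ge1$.

**Lemma A.2 (Spanning).** *If $E$ is continuous and $\int Eh_{\mathbf l}\,dx_U\equiv0$ for all $\mathbf l$, then $E\equiv0$.*

*Proof.* We use induction on $|U|$, the empty case being trivial. Let $v$ be the last member of $U$ in a topological order. No $h_{u,l}$ with $u\in U\setminus\{v\}$ depends on $x_v$. So for each $l\ge0$, the function $E_l=\int Eh_{v,l}\,dx_v$ satisfies the hypothesis for $U\setminus\{v\}$, and therefore vanishes.

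The cases $l\ge1$ and completeness of the cosine system show that $E$ does not depend on $x_v$. Then $E=E_0\equiv0$. ∎

**Proof of Theorem 1.**

*Tied sets.* Suppose a factor $f$ of $R$ ties $K$, and write $R=cfF$ with $F$ the product of the other factors of $R$. If $w$ satisfied (2), then (3) with $\phi=1$ and $W=cw$ would give $\int FW\,dx_Y\equiv0$. This is impossible because $FW>0$.

*Existence.* Now suppose no factor of $R$ ties $K$. Put $U=\mathrm{Ch}_R(K)$ and $\kappa=\prod_{v\in U}p_v$. The factors of $R$ whose scopes contain $K$ are exactly those of $\kappa$. Hence $w^*=\kappa/R$ is $K$-blind.

Integrating in reverse topological order gives $\int\kappa\,dx_U\equiv1$. So $w^*$ decouples $K$ through every $Y$ with $U\subseteq Y\subseteq\mathcal V\setminus K$.

*Minimality.* Let $w$ decouple $K$ through $Y$. Then $W=w/w^*$ is $K$-blind and $\int W\kappa\,dx_Y\equiv1$. Suppose that $v\in U\setminus Y$. Apply (3) with $f=p_v$, $\phi=e_1(x_v)$ and $F=\kappa/p_v$. This gives
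$$
e_1(x_v)\int FW\,dx_Y\equiv0,
$$
which fails at $x_v=0$. Thus $U\subseteq Y$.

*Uniqueness.* Let $Y=U$. We claim that every $K$-blind solution of $\int W\kappa\,dx_U\equiv1$ satisfies
$$
\int Wh_{\mathbf l}\,dx_U\equiv\mathbf 1\{\mathbf l=0\}.\tag{4}
$$
We use induction on the number of nonzero entries of $\mathbf l$. The case $\mathbf l=0$ is the hypothesis. Suppose (4) holds for $\mathbf l$ and that $l_v=0$. Then $h_{\mathbf l}=p_vF$ for a cofactor $F$ of $p_v$, and the integral in (4) is constant. By (3), replacing $p_v$ by any $e_l(x_v)$ makes it zero. This proves the claim.

The constant function $1$ is also a solution, so it satisfies (4) too. Lemma A.2 applied to $W-1$ gives $W\equiv1$, that is, $w=w^*$. ∎

### A.2 Genericity of Rigidity

We perturb each factor by random oscillations in all coordinates of $K$ at once. At scale $1/N$, a $C^\alpha$ factor can carry such an oscillation with amplitude close to $N^{-\alpha}$. A blind weight needs two of its factors to oscillate in order to imitate it, which gives amplitude only $N^{-2\alpha}$.

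Fix a nonzero $C^\infty$ function $\psi$, supported in $(0,1)$ and orthogonal to all polynomials of degree at most $(d+1)\ell$. A derivative of order $(d+1)\ell+1$ of a bump function will do. For $k=|K|$ and $i\in\{0,\dots,N-1\}^K$, put
$$
\psi_i(x_K)=\prod_{a\in K}\psi(Nx_a-i_a),\qquad\rho_{K,N}=\sum_i\xi_i\psi_i,
$$
where the $\xi_i$ are independent uniform signs. The $\psi_i$ have disjoint supports, and $\rho=\rho_{K,N}$ has three properties.

- **(P1)** $\|\rho\|_\alpha\le CN^\alpha$, because derivatives of order $r$ are $O(N^r)$.
- **(P2)** $\int\rho\,dx_a\equiv0$ for each $a\in K$.
- **(P3)** The function $\rho^2=\sum_i\psi_i^2$ is deterministic. For every continuous $h$, uniform continuity gives $\int\rho^2h\,dx\to\|\psi\|_2^{2k}\int h\,dx$ as $N\to\infty$.

Let $\gamma=\min(\alpha,1/2)$.

**Lemma A.3 (Uniform Oscillation Bound).** *For every fixed $g\in C^\alpha$ and every $B$,*
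$$
\mathbb E\sup_{W\in\mathcal W_B(K)}\Big|\int\rho_{K,N}\,gW\,dx\Big|\le C\|g\|_\alpha N^{-\alpha-\gamma},
$$
*where $C$ depends only on $B,d,\alpha,\psi$.*

*Proof.* Assume $\|g\|_\alpha\le1$, and write $W=\prod_{a\in K}W_a$ as in Lemma A.1. Fix $z=x_{\mathcal V\setminus K}$. All bounds below are uniform in $z$, $i$ and $W$.

*Step 1: one cell.* Consider the cell of side $1/N$ with corner $i/N$. Let $\bar g$ and $\bar W_a$ be the Taylor polynomials of degree $\ell$ in $x_K$ at that corner. The remainders $g^\circ=g-\bar g$ and $W_a^\circ=W_a-\bar W_a$ are $O(N^{-\alpha})$ on the cell. Also, $W_a^\circ$ does not depend on $x_a$. Expand
$$
gW=(\bar g+g^\circ)\prod_{a\in K}(\bar W_a+W_a^\circ).
$$
There are four kinds of terms.

- The term with no remainder is a polynomial of degree at most $(k+1)\ell$. Its integral against $\psi_i$ is zero.
- A term whose only remainder is $W_a^\circ$ is a polynomial in $x_a$ of degree at most $k\ell$. Its integral against $\psi_i$ is also zero, as we see by integrating over $x_a$ first.
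- A term with at least two remainders is $O(N^{-2\alpha})$.
- The remaining term is $g^\circ\prod_a\bar W_a=g^\circ\,W(i/N,z)+O(N^{-\alpha-1})$.

Put $c_i(z)=\int\psi_ig^\circ\,dx_K$. This number is $O(N^{-k-\alpha})$ and depends neither on $W$ nor on the signs. Summing over the $N^k$ cells gives
$$
\int\rho\,gW\,dx_K=\sum_i\xi_i\,c_i(z)\prod_{a\in K}W_a(i/N,z)+O\big(N^{-\alpha-\min(\alpha,1)}\big).\tag{5}
$$

*Step 2: the random sum.* On the grid, each $W_a(\cdot,z)$ is a table of $N^{k-1}$ numbers in $[-B',B']$. The sum in (5) is linear in each table. So its absolute value is maximized by tables with entries $\pm B'$, and there are at most $M=2^{kN^{k-1}}$ such choices.

Each choice gives a sum of independent signs whose coefficient vector has Euclidean norm at most $\sigma=O(N^{-k/2-\alpha})$. The expected maximum absolute value of $M$ such sums is at most $\sigma\sqrt{2\log(2M)}$ (Boucheron et al., 2013, Section 2.5). This is $O(N^{-\alpha-1/2})$. Integrating over $z$ proves the lemma. ∎

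*The perturbation.* Given a factor $f$, list its directions as $(K_j,\phi_j)$, $j\ge1$, with each direction occurring infinitely often. Choose integers $N_j$ with $N_j^{-\gamma/2}\max(1,\|\phi_j\|_\alpha)\le2^{-j}$. Define
$$
\Xi_f=\sum_{j\ge1}\varepsilon_j\rho_j\phi_j,\qquad\varepsilon_j=N_j^{-\alpha-\gamma/2},\qquad\rho_j=\rho_{K_j,N_j},
$$
with all signs independent across $j$ and $f$.

By (P1), the $j$th term has norm $O(2^{-j})$. So $\Xi_f$ takes values in a compact subset of $C^\alpha$. It depends only on the scope of $f$. If $f=p_v$, then $\int\Xi_f\,dx_v\equiv0$: use (P2) when $v\in K_j$, and $\int e_l=0$ otherwise. Thus adding $\Xi=(\Xi_f)_f$ preserves $\Theta$.

**Lemma A.4 (Rigidity of One Factor).** *Fix $f^0,F\in C^\alpha$, a direction $(K,\phi)$ of the factor in question, and $Y\subseteq\mathcal V\setminus K$. With probability one, $f=f^0+\Xi_f$ satisfies (3) for all $K$-blind $W$.*

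*Proof.* Let $j$ range over the indices with $(K_j,\phi_j)=(K,\phi)$. The function $f^{(j)}=f-\varepsilon_j\rho_j\phi$ is independent of $\rho_j$, and its norm has a deterministic bound that is uniform in $j$.

Let $t$ be a monomial in $x_{\mathcal V\setminus Y}$ and $B$ a positive integer. Put
$$
T_j=\frac1{\varepsilon_j}\Big|\int\rho_jt\,dx\Big|+\frac1{\varepsilon_j}\sup_{W\in\mathcal W_B(K)}\Big|\int\rho_j\,tf^{(j)}FW\,dx\Big|.
$$
Apply Lemma A.3 to $g=t$ and, conditionally on $f^{(j)}$, to $g=tf^{(j)}F$. This gives $\mathbb ET_j=O(N_j^{-\gamma/2})=O(2^{-j})$. So almost surely $T_j\to0$ for all of the countably many pairs $(t,B)$.

On this event, let $W$ be any $K$-blind function with $\int fFW\,dx_Y\equiv c$. It lies in some $\mathcal W_B(K)$. Since $\rho_jt$ does not depend on $x_Y$, we may multiply the identity by it and integrate. This gives
$$
\int\rho_j^2\,t\phi FW\,dx=\frac c{\varepsilon_j}\int\rho_jt\,dx-\frac1{\varepsilon_j}\int\rho_j\,tf^{(j)}FW\,dx\longrightarrow0 .
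$$
By (P3), $\int t\phi FW\,dx=0$. So the continuous function $\int\phi FW\,dx_Y$ is orthogonal to every monomial, and it vanishes. ∎

**Proof of Theorem 2.** There are countably many ways to specify $(f,K,\phi,F,Y)$ in Assumption 2. Fix one, and let $\mathcal N\subseteq\Theta$ be the set on which (3) fails for some $W$.

First, $\mathcal N$ is Borel. It is the union, over monomials $t$ in $x_{\mathcal V\setminus Y}$ and positive integers $B$, of the sets on which some $W\in\mathcal W_B(K)$ makes $\int fFW\,dx_Y$ constant and has $|\int t\phi FW\,dx|\ge1/B$. Each of these sets is closed, by compactness of $\mathcal W_B(K)$.

Now fix any $\theta\in\Theta$. At the parameter $\theta+\Xi$, the cofactor $F$ is independent of $\Xi_f$. Condition on all other perturbations and apply Lemma A.4. This gives $\Pr(\theta+\Xi\in\mathcal N)=0$. The same $\Xi$ serves for all specifications, so the union of their exceptional sets is shy. ∎

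**Proof of Corollary 1.** By Theorem 2 with $\mathcal H=\emptyset$, Theorem 1 applies to all subproducts of almost every choice of positive mechanisms.

If $K$ lies in no member of $\mathcal H$, then any product $S$ of selection factors is $K$-blind. So $w$ decouples $K$ through $Y$ in $RS$ if and only if $wS$ does so in $R$. This proves the first statement.

Under separable selection it applies to every pair, which yields the skeleton and v-structures. These determine the CPDAG (Verma and Pearl, 1990). ∎

### A.3 Soundness and Completeness of Algorithm 1

By Definition 4, $v\in\mathcal A$ if and only if $\mathrm{Pa}(v)\in\mathcal F\cup\{\emptyset\}$.

**Lemma A.5 (Effective Selection Sets).** *A set $K$ belongs to $\mathcal F$ if and only if it is tied by a selection factor or by some $p_u$ with $u\in\mathcal A$.*

*Proof.* A set tied by such a factor lies in its scope, and hence in $\mathcal F$.

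Conversely, let $K\in\mathcal F$ lie in no member of $\mathcal H$. Let $u$ be the first node added to $\mathcal A$ with $K\subseteq\mathrm{Fa}(u)$. If $u\notin K$, then $K\subseteq\mathrm{Pa}(u)$. But then $K$ lies in a member of $\mathcal H$ or in the family of a node added earlier, a contradiction. So $u\in K$, and $p_u$ ties $K$. ∎

**Proof of Theorem 3.**

*Invariant.* We show that, throughout the loop,
$$
\hat{\mathcal C}\subseteq\mathcal C\qquad\text{and}\qquad R=Q\Big/\prod_{v\in\hat{\mathcal C}}p_v .
$$
This holds at the start. Suppose it holds, and that a round uses $K$. By Theorem 1, no factor of $R$ ties $K$, we have $Y=\mathrm{Ch}_R(K)$, and $1/w=R/\prod_{v\in Y}p_v$.

All selection factors and absorbed mechanisms occur in $R$, so $K\notin\mathcal F$ by Lemma A.5. Every $v\in Y$ has $\mathrm{Pa}(v)\supseteq K$. Hence $\mathrm{Pa}(v)\notin\mathcal F\cup\{\emptyset\}$, and $v\in\mathcal C$. The invariant is preserved. Each round removes at least one mechanism, so there are at most $d$ rounds.

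*Progress.* Suppose $\hat{\mathcal C}\ne\mathcal C$. Let $v$ be the first node of $\mathcal C\setminus\hat{\mathcal C}$ in a topological order, and put $K=\mathrm{Pa}(v)$. Then $K$ is nonempty and not in $\mathcal F$.

By Lemma A.5, a factor of $R$ that ties $K$ would have to be $p_u$ with $u\in K\cap(\mathcal C\setminus\hat{\mathcal C})$. Such a $u$ would precede $v$, which is impossible. So $D(K\mid R)=\mathrm{Ch}_R(K)$ contains $v$, and the loop continues.

*Output.* The loop therefore ends with $\hat{\mathcal C}=\mathcal C$ and $\hat P=P^\circ$. The factors left in $R$ are the selection factors and absorbed mechanisms. Theorem 1 and Lemma A.5 give $\hat{\mathcal F}=\mathcal F$.

Now apply Theorem 1 to the subproduct $P^\circ$. Its factors tie a pair exactly when the pair is adjacent in $\mathcal G^\circ$. For any other pair, $D$ is the set of common children in $\mathcal G^\circ$. So step 4 finds the skeleton and v-structures of $\mathcal G^\circ$. Closing these under Meek's rules gives its CPDAG (Meek, 1995a). This proves part 1.

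*Completeness.* Let $\mathcal M$ be the set of positive multiples of the densities (1) for $(\mathcal G,\mathcal H)$. Call a set of variables *free* if $\mathcal M$ is closed under multiplication by positive $C^\alpha$ functions of those variables. The empty set, members of $\mathcal H$ and subsets of free sets are free.

If $\mathrm{Pa}(u)$ is free, then so is $\mathrm{Fa}(u)$. Indeed, for a positive $S(x_{\mathrm{Fa}(u)})$, put $S'=\int p_uS\,dx_u$. Then $p_uS=p_u'S'$, where $p_u'=p_uS/S'$ is a mechanism and $S'$ depends only on $x_{\mathrm{Pa}(u)}$. By induction along Definition 4, every member of $\mathcal F$ is free.

Let $\mathcal M'$ consist of the products $PS$, where $P$ is a positive $C^\alpha$ density Markov to $\mathcal G^\circ$ and $S$ is a product of positive $C^\alpha$ functions on members of $\mathcal F$. Taking $P=P^\circ$ shows that $\mathcal M\subseteq\mathcal M'$. Conversely, every such $P$ is Markov to $\mathcal G$ and has $C^\alpha$ conditionals, so it lies in $\mathcal M$. Since members of $\mathcal F$ are free, $\mathcal M'\subseteq\mathcal M$.

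The set $\mathcal M'$ depends only on $\mathcal F$ and the CPDAG of $\mathcal G^\circ$, which proves the first claim of part 2. For the second, replace $p_u$, $u\in\mathcal A$, by the prescribed mechanism $p_u'$, and put $p_u/p_u'$ into the selection factor on $\mathrm{Fa}(u)\in\mathcal F$. ∎

### A.4 Consistency

**Proof of Theorem 4.** The histogram has bias $O(n^{-\min(\alpha,1)/(2d)})$. Each cell has expected count of order $\sqrt n$. By Bernstein's inequality and the Borel–Cantelli lemma, the uniform stochastic error is almost surely $O(n^{-1/4}\sqrt{\log n})$. So we may work on the event $\|\hat Q_n-Q\|_\infty=o(1/\log n)$.

Suppose inductively that, for all large $n$, the first $j$ rounds agree with those of the population algorithm. The weights $w^*$ in the proof of Theorem 1 are reciprocals of subproducts with constant $1/Z$ or $1$. They therefore obey the bound $B$. So the population weights form a feasible tuple for large $n$, and every solvable instance $(K,Y)$ is eventually accepted.

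Conversely, take feasible tuples along any sequence $n\to\infty$. By Lemma A.1, a subsequence converges uniformly, and its limit solves the population equations exactly. Uniqueness in Theorem 1, applied round by round, shows that the limit is the tuple of population weights. Hence feasible tuples converge to that tuple.

If $(K,Y)$ is accepted for infinitely many $n$, the witnesses $w$ also have a convergent subsequence. Its limit solves the population instance. There are finitely many instances, so eventually all are answered correctly. This completes the induction, and the same argument covers steps 3 and 4. Convergence of the feasible tuples gives $\hat P_n\to P^\circ$ uniformly. ∎

### A.5 Finite-Dimensional Models

We use three standard facts about semialgebraic sets (Bochnak et al., 1998). Projections do not increase dimension. The dimension of a set is at most that of a projection plus the largest dimension of a fibre. A set of less than full dimension is Lebesgue null. In case (a), integrals mean sums.

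**Proof of Theorem 5.**

*Untied sets.* Take $w=1/\prod_us_u$, and let $O$ consist of $K$ and its ancestors. The $O$-marginal of $wQ$ is proportional to $\prod_{u\in O}p_u$. If $K\subseteq\mathrm{Fa}(u)$, then $u\notin K$ because $K$ is untied. So $u$ is a child of every member of $K$, and $u\notin O$ by acyclicity. The marginal is therefore $K$-blind.

*Tied sets.* Let $v\in K\subseteq\mathrm{Fa}(v)$ and $O\supseteq K$. Absorb the selection functions into $w$. The weights on variables of $O$ are $K$-blind, since $|K|\ge2$, so we may drop them. Normalize the other weights to have integral one.

These weights enter the marginal only through a vector $\mu\in\mathbb R^M$.

- In case (a), $\mu$ lists their free values, so $M\le(d-2)(q-1)$.
- In case (b), $\mu$ lists their moments of orders $1,\dots,d(q-1)$, so $M\le d(d-2)(q-1)$.

In both cases $M<(q-2)(q-1)$.

Fix a value of $x_{O\setminus K}$. Fix also a grid $\Gamma$ for $x_K$ with $q-1$ points in coordinate $v$ and $q$ points in each other coordinate. In case (b), choose the points $t_i$ in coordinate $v$ so that $\int_0^1\prod_i(t-t_i)\,dt\ne0$.

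Let $\Lambda$ be the space of tables, or of polynomials of the allowed degree, $\delta(x_K)$ with $\int\delta\,dx_v\equiv0$. By interpolation, restriction to $\Gamma$ is an isomorphism from $\Lambda$ to $\mathbb R^\Gamma$.

For mechanisms $p$, let $T(p,\mu)$ be the table of the marginal on $\Gamma$. Let $T'(p,\mu)$ be the same table with $p_v$ replaced by $1$. Both are polynomial in $(p,\mu)$. Let $\mathcal Z$ be the set of $(p,\mu)$ for which $T>0$, $T'>0$ and $T$ is $K$-blind. This set is semialgebraic, and its projection to $p$ contains all exceptional mechanisms.

Adding $\delta\in\Lambda$ to $p_v$ leaves $T'$ unchanged and changes $T$ to $T+\delta T'$, entrywise. Fix $\mu$ and a coset of $\Lambda$ on which $T'>0$. Then $T$ is an affine bijection from that coset to $\mathbb R^\Gamma$. In logarithmic coordinates, the $K$-blind tables form a linear space of codimension $(q-2)(q-1)^{|K|-1}>M$.

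So $\mathcal Z$ has smaller dimension than the space of mechanisms, and its projection is null. Take the union over the finitely many pairs $(K,O)$.

Finally, tied pairs are the edges. For nonadjacent $a$ and $b$, the triple $\{a,b,c\}$ is tied exactly when $a\to c\leftarrow b$. This determines the CPDAG. ∎

## B Number and Size of the Decoupling Problems

For a positive density $Q$, the variable $b$ lies outside the Markov boundary $\mathrm{MB}(a)$ exactly when $Q$ is $\{a,b\}$-blind. By Theorem 1 with $Y=\emptyset$, $\mathrm{MB}(a)$ therefore consists of the variables that share a scope with $a$. Suppose these boundaries have been found, and let $m$ be their largest size.

A set that lies in no scope has $D(K\mid R)=\emptyset$ throughout. For any other $K$ and any $a\in K$, both $K$ and $\mathrm{Ch}_R(K)$ lie in $U=\{a\}\cup\mathrm{MB}(a)$. So each round needs to examine at most $d3^m$ pairs $(K,Y)$, and the whole algorithm examines $O(d^23^m)$.

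Each instance is local. The ratio $R(x)/R(x_U,0)$ does not depend on $x_a$, so it is $K$-blind. Hence a solution $w'$ for $R(x_U,0)$ gives the solution $w'R(x_U,0)/R$ for $R$. Conversely, setting $x_{\mathcal V\setminus U}=0$ in a solution for $R$ gives a solution for $R(x_U,0)$. The instance thus involves at most $m+1$ variables.

## C Limitations and Future Directions

**Genericity.** Theorem 2 rests on the fine-scale behaviour of the factors. Smoother subclasses of $C^\alpha$, including analytic parametric families, lie in shy sets, so the theorem makes no claim about them. Section 4.2 shows that the criterion can fail in finite dimensions, and Theorem 5 restores identification only for separable selection.

**Knowing the smoothness.** The exponent $\alpha$ need only be known within a factor of two. Suppose the weights range over $C^\beta$ with $\alpha/2<\beta\le\alpha$. Then the terms with two remainders in Lemma A.3 are $O(N^{-2\beta})$, and the proofs hold with $\gamma=\min(2\beta-\alpha,1/2)$.

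**Estimation.** Theorem 4 is pointwise and uses a known bound $B$. Equation (2) is a nonconvex integral equation that may be badly conditioned. Convergence rates and efficient solvers remain open.

**Latent variables and zeros.** Assumption 1 excludes hidden confounders and filters that reject some region entirely. We do not know how much of Algorithm 1 survives in either case.
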